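# Guess-and-Double in Many Dimensions: Tight Bounds for Arbitrary Monotone Costs with Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guess-and-double removes one unknown parameter from an algorithm at a constant loss. This paper studies the loss for $d\ge 2$ parameters. A target is hidden in $\{0,\dots,n\}^d$, guesses are priced by a known monotone function, and the search ends when a guess dominates the target. If failures reveal nothing, the competitive ratio can grow like $n^{d-1}$. We suppose that a failure names $r$ adversarially chosen coordinates that are too small, or all of them if there are fewer. For every $1\le r\le d$ and $n\ge d^4$, we prove that the optimal ratio over all monotone costs is $\Theta((d/r)^2\log n)$. Over costs with convex sublevel sets it is $\Theta((d/r)\log n)$. In both cases, $(1+\epsilon)$-consistency with a predicted target multiplies the ratio by $\Theta(1/\epsilon)$ when $r\le d/2$, but only adds $\Theta(1/\epsilon)$ when $r=d$. For multi-dimensional knapsack cover, where purchases accumulate, the ratio is $O(\sqrt{d/r}+\log r)$ and $\Omega(\sqrt{d/r})$. The algorithms are deterministic, with unrestricted computation. The lower bounds hold for randomized algorithms.

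**Keywords:** Online Search · Guess-and-Double · Competitive Ratio · Partial Feedback · Learning-augmented Algorithms

## 1 Introduction

Many algorithms need upper bounds on quantities that are not known in advance. A prediction may supply the bounds, but it may be wrong, and then the algorithm has to search. We measure the search by its *competitive ratio* against the cost of knowing the right values. As in [16], an algorithm is $\alpha$-*consistent* if its ratio is at most $\alpha$ under a correct prediction, and $\beta$-*robust* if its ratio is at most $\beta$ under every prediction.

**Guess-and-Double.** With one unknown, the search is online bidding, whose optimal deterministic ratio is 4 [7]. Predictions for it are studied in [2]. Im, Moseley, Xu and Zhang [11] proposed *online state exploration* as a framework for $d$ unknowns. They obtained ratio $O(d)$ for submodular distances with a constant penalty factor, and asked whether feedback about individual dimensions would help.

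Submodularity excludes many costs met in practice, since running times tend to multiply their parameters. Korman, Sereni and Viennot [14] faced the same obstacle in distributed algorithms. Their method for removing unknown parameters loses only a constant for additive running times, but an extra factor in general.

Some loss is unavoidable. Let the guess $(2^{v_1},\dots,2^{v_d})$ cost the product of its entries, and consider the $\binom{n+d-1}{d-1}$ targets whose exponents sum to $n$. A guess whose exponents sum to $n+j$ costs $2^j$ times the optimum and dominates at most $\binom{j+d-1}{d-1}\le 2^{j+d-1}$ of these targets. For fixed $d$, every sequence of guesses therefore has ratio $\Omega(n^{d-1})$.

However, a failed run often says which of its assumptions broke. This suggests the following question.

> *What does guess-and-double cost for an arbitrary monotone running time, if each failure names some of the parameters that were too small?*

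We answer it up to a universal constant, for every number of named parameters, when the range of the target is at least $d^4$.

### 1.1 State Exploration with Partial Feedback

States are points of $\mathbb N^d$, where $\mathbb N=\{0,1,\dots\}$ and $d\ge2$. We write $\mathbf v\succeq\mathbf u$ if $v_i\ge u_i$ for all $i$. The algorithm knows a cost function $f:\mathbb N^d\to[1,\infty)$ that is *monotone*: $\mathbf v\succeq \mathbf u$ implies $f(\mathbf v)\ge f(\mathbf u)$. A target $\mathbf t\in\mathbb N^d$ is hidden, and $\mathrm{OPT}=f(\mathbf t)$.

In each step the algorithm guesses a state $\mathbf v$ and pays $f(\mathbf v)$. Let $V(\mathbf v)=\{i: v_i<t_i\}$ be the set of *violated* coordinates. If it is empty, the search ends. Otherwise the algorithm receives a *report*
$$R\subseteq V(\mathbf v),\qquad |R|=\min\{r,|V(\mathbf v)|\},$$
where $1\le r\le d$ is a known parameter. Thus $r=1$ models a run that stops at one error, and $r=d$ is the per-dimension feedback suggested in [11].

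Our upper bounds allow an adaptive adversary to choose the reports. In our lower bounds, the target and the report for each possible guess are fixed in advance. We write $G_n=\{0,\dots,n\}^d$, and $\log$ has base 2.

The model of [11] charges a moving cost $c(\mathbf u,\mathbf v)$ instead. Suppose that $f=\max\{1,c(\mathbf 0,\cdot)\}$ is monotone and that $c(\mathbf u,\mathbf v)\le f(\mathbf v)+\kappa f(\mathbf u)$. Then our worst-case upper bounds hold for integer targets in that model, with an extra factor $1+\kappa$. This covers every metric that is monotone from the origin, with penalty factor $\gamma$ and $\kappa=1+\gamma$. No submodularity is needed.

### 1.2 Applications and Earlier Work

**Removing Unknown Parameters.** Let $2^{v_i}$ be the guess for the $i$-th parameter of an algorithm, and let $f(\mathbf v)$ be its running time. Then OPT is the running time with each true parameter rounded up to a power of two. A factor $\log n$ is doubly logarithmic in the parameters. If the running time is a polynomial with nonnegative coefficients, then $f$ is convex in $\mathbf v$.

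**Online Multi-dimensional Knapsack Cover.** Here the algorithm buys items to meet $d$ hidden demands and keeps what it buys. The ratio obtained in [11] without feedback is $ed+e$. Logarithmic ratios are known for related scheduling problems in which every completion is observed [15,17].

**Learning from Counterexamples.** Reports of one violated constraint are studied in the trial-and-error model [4,12]. The closest earlier result is due to Chen and Maass [6], who learn a box in $G_n$ with $O(d^2\log n)$ proper equivalence queries. Their result gives the case $r=1$ of our Lemma 4: a hypothesis whose corner is too expensive supplies a negative counterexample, and a report supplies a positive one. Our reweighting step is a version of their idea of blaming every coordinate. A related step appears in [9]. Auer [3] proved a lower bound of $\Omega(d^2\log n/\log d)$ for that learning problem, in which no cost function is announced in advance.

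### 1.3 Our Contributions

**Table 1.** Optimal ratios, deterministic or randomized, for the worst cost function in each class. The first two rows assume targets in $G_n$, $n\ge d^4$ and $0<\epsilon\le1/4$. The last two columns give the robustness of $(1+\epsilon)$-consistent algorithms.

| Costs | Worst case | $r\le d/2$ | $r=d$ |
|---|---|---|---|
| Monotone (Theorems 1, 2) | $\Theta((d/r)^2\log n)$ | $\Theta((d/r)^2\log n/\epsilon)$ | $\Theta(\log n+1/\epsilon)$ |
| Convex sublevel sets (Theorem 3, Corollary 1) | $\Theta((d/r)\log n)$ | $\Theta((d/r)\log n/\epsilon)$ | $\Theta(\log n+1/\epsilon)$ |
| Knapsack cover, $r\le d/\log^2 d$ (Theorem 4) | $\Theta(\sqrt{d/r})$ | not treated | not treated |

Our main result is Theorem 1. It shows that $r$ violated coordinates are worth a factor of $r^2$ over one. At $r=d$ the ratio is that of a single binary search, however the cost function couples the coordinates. The other two rows show that the exponent of $d/r$ falls from 2 to 1 under convexity, and to $1/2$ for knapsack cover.

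Theorem 2 shows that feedback also changes the trade-off between consistency and robustness. With full feedback, consistency $1+1/\log n$ costs only a constant factor in robustness. With $r\le d/2$ it costs a factor of order $\log n$.

## 2 Algorithms and Analysis

Section 2.1 reduces the problem to a search under a fixed budget. Sections 2.2 and 2.3 prove matching upper and lower bounds, and Sect. 2.4 adds predictions.

### 2.1 Algorithmic Intuition and Framework

The states that cost at most $B$ form a down-closed set $D$. A *solver* for $D\subseteq G_n$ with bound $Q$ guesses only states of $D$ and, whenever $\mathbf t\in D$, succeeds within $Q$ guesses.

**Algorithmic Intuition.** We would like to run $d$ binary searches at once, but the vector of medians need not lie in $D$. We therefore test a low quantile, about $r/d$, in each coordinate. If this vector is affordable after giving up $r/4$ coordinates, then any report of size $r$ makes progress in many coordinates. If it is not affordable, then the target lies below the quantile in many coordinates, and we learn this without guessing. Once at most $r$ coordinates remain undetermined, a theorem on committee selection finishes the search.

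**Algorithmic Framework.** Algorithm 1 needs no bound on OPT or on the target.

**Algorithm 1.** Set $B=1$ and $n=d$, and repeat the following stage until a guess succeeds.

1. Let $D=\{\mathbf v\in G_n:f(\mathbf v)\le B\}$ and $\mathbf z=\mathbf 0$. Start a solver for $D$.
2. While $\mathbf z\in D$, make the solver's next guess $\mathbf v$, and set $z_i\leftarrow\max\{z_i,v_i+1\}$ for each reported $i$.
3. If $f(\mathbf z)>B$, double $B$. Otherwise square $n$.

**Lemma 1.** *If each of these sets $D$ has a solver with bound $g\log n$, then Algorithm 1 pays at most $8g\log(\max\{d,\|\mathbf t\|_\infty\})\cdot\mathrm{OPT}$.*

*Proof.* We always have $\mathbf z\preceq\mathbf t$. Moreover, all reports so far in the current stage are legal for the target $\mathbf z$. Each reported coordinate is violated for $\mathbf z$. A report of size less than $r$ contains every coordinate violated for $\mathbf t$, hence every coordinate violated for $\mathbf z$.

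Thus, while $\mathbf z\in D$, the solver is in a legal run for a target in $D$. A stage therefore costs at most $gB\log n$.

If a stage ends without success, then either $\mathrm{OPT}\ge f(\mathbf z)>B$ and $B$ is doubled, or $\|\mathbf t\|_\infty\ge\|\mathbf z\|_\infty>n$ and $n$ is squared. So $B\le2\,\mathrm{OPT}$ and $n\le\max\{d,\|\mathbf t\|_\infty^2\}$ throughout. The product $B\log n$ doubles from each stage to the next. Hence the algorithm terminates, and summing the geometric series gives the bound. ∎

Our solvers maintain vectors $\boldsymbol\ell\preceq\mathbf t\preceq\mathbf u$, initially $\mathbf 0$ and $(n,\dots,n)$. Let $A=\{i:\ell_i<u_i\}$ be the set of *open* coordinates.

The solvers work in rounds. The guesses of a round are fixed at its start and lie between $\boldsymbol\ell$ and $\mathbf u$, so only open coordinates can be violated. A report $R$ for $\mathbf v$ is *complete* if $|R|<r$ or $|A|\le r$. In either case $R=V(\mathbf v)$. At the end of the round, each guess and its report are used as follows:

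- For $i\in R$, set $\ell_i\leftarrow\max\{\ell_i,v_i+1\}$.
- If $R$ is complete, set $u_i\leftarrow\min\{u_i,v_i\}$ for $i\notin R$.

### 2.2 Worst Case Algorithms

**Theorem 1.** *Let $d\ge 2$ and $1\le r\le d$. For every monotone $f$, there is a deterministic algorithm that pays*
$$O\big((d/r)^2\log(d+\|\mathbf t\|_\infty)\big)\cdot\mathrm{OPT}$$
*on every target $\mathbf t\in\mathbb N^d$. Conversely, for every $n\ge d^4$ there is a monotone $f$ for which every randomized algorithm has ratio $\Omega((d/r)^2\log n)$ on targets in $G_n$.*

We begin with the last phase of the solver. It uses the following published result.

**Lemma 2 (Jiang, Munagala and Wang [13]).** *Let $C\subseteq\mathbb R^d$ be finite and nonempty, let $\lambda_1,\dots,\lambda_d\in\mathbb N$, and let $k\ge1$ be an integer. There are at most $k$ points of $C$ whose coordinatewise maximum $\mathbf y$ satisfies*
$$\sum_{i:\,x_i>y_i}\lambda_i\le\frac{32}{k}\sum_i\lambda_i\qquad\text{for every }\mathbf x\in C.$$

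This is their theorem that 32-approximately stable committees exist for monotone preferences, applied to blocking sets of size one. The candidates are the points of $C$. Coordinate $i$ supplies $\lambda_i$ voters, who compare committees by their largest $i$-th coordinate. See [5] for a better constant.

**Lemma 3.** *Let $D\subseteq G_n$ be down-closed, with $n\ge2$. If $\mathbf t\in D$ and $|A|\le r$, then $O(\log(rn))$ further guesses in $D$ suffice.*

*Proof.* All reports are now complete. In each round, put
$$\mu_i=\lfloor(\ell_i+u_i)/2\rfloor,\qquad \lambda_i=u_i-\ell_i,\qquad C=\{\mathbf x\in D:\boldsymbol\ell\preceq\mathbf x\preceq\boldsymbol\mu\}.$$
Guess the points given by Lemma 2 with $k=64$.

The coordinatewise minimum of $\mathbf t$ and $\boldsymbol\mu$ lies in $C$. So for coordinates $i$ carrying at least half of $\sum_i\lambda_i$, some guess has $\min\{t_i,\mu_i\}\le v_i\le\mu_i$. If $t_i>\mu_i$, this guess raises $\ell_i$ to $\mu_i+1$. Otherwise it lowers $u_i$ to at most $\mu_i$. In both cases $\lambda_i$ falls to at most half its value.

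Each round therefore multiplies $\sum_i\lambda_i$ by at most $3/4$. This sum is an integer and starts at no more than $rn$. When it reaches zero, guess $\boldsymbol\ell=\mathbf t$. ∎

The first phase keeps a weight $w_i(x)$ for each coordinate $i$ and value $x$, initially 1. Write $W_i=\sum_{x=\ell_i}^{u_i}w_i(x)$ and $q=r/(8d)$.

**Algorithm 2** (solver for a down-closed set $D\subseteq G_n$). While $|A|>r$:

1. For $i\in A$, let $h_i$ be the least value with $\sum_{x=\ell_i}^{h_i}w_i(x)\ge qW_i$.
2. Look for $S\subseteq A$ with $|A\setminus S|\le r/4$ such that the state $\mathbf v$, equal to $\mathbf h$ on $S$ and to $\boldsymbol\ell$ elsewhere, lies in $D$.
3. (*Reweighting.*) If there is no such $S$, double $w_i(x)$ for all $i\in A$ and $x<h_i$. Make no guess.
4. (*Round.*) Otherwise guess both $\mathbf v$ and $\mathbf v'$, where $v'_i=\max\{v_i-1,\ell_i\}$. Update $\boldsymbol\ell$ and $\mathbf u$.

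Then finish as in Lemma 3. Note that $\mathbf v'\in D$, since $\mathbf v'\preceq\mathbf v$.

**Lemma 4.** *For $n\ge2$, Algorithm 2 is a solver with bound $O((d/r)^2\log n+\log r)$.*

*Proof.* Let $\mathbf t\in D$ and define
$$\Phi=\sum_{i=1}^d\ln\frac{W_i}{w_i(t_i)}.$$
Then $\Phi\ge0$ at all times, and initially $\Phi=d\ln(n+1)$.

Consider a reweighting step. The set $S=\{i\in A:t_i\ge h_i\}$ gives a state $\mathbf v\preceq\mathbf t$, which lies in $D$. Since Step 2 failed, more than $r/4$ open coordinates have $t_i<h_i$. For each of them $w_i(t_i)$ doubles. By the minimality of $h_i$, each $W_i$ grows by a factor of at most $1+q$. The change in $\Phi$ is thus at most
$$dq-\tfrac r4\ln2<-\tfrac r{25}.$$
In particular, there are finitely many reweighting steps.

Now consider a round in which both guesses fail, with reports $R$ and $R'$. No $W_i$ increases. Say that an open coordinate *advances* if it becomes closed or if $W_i$ is multiplied by at most $1-q$. We claim that at least $r/4$ coordinates advance.

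Suppose first that $|R|\ge r/2$. Then $|R\cap S|\ge r/4$. Each $i\in R\cap S$ loses all values up to $h_i$, so it advances.

Suppose next that $|R|<r/2$. Then $R$ is complete, so the update gives $u_i\le h_i$ on $S'=S\setminus R$. We have $|A\setminus S'|<3r/4$, and hence $|S'|>r/4$. Every $i\in R'\cap S'$ gets $\ell_i\ge h_i$ and closes. There are two cases.

- If $|R'|=r$, then $|R'\cap S'|>r/4$, because $R'\subseteq A$.
- If $|R'|<r$, then $R'$ is complete, and each $i\in S'\setminus R'$ gets $u_i\le v_i'$. Either $v'_i=\ell_i$ and the coordinate closes, or $v'_i=h_i-1$ and it keeps less than a fraction $q\le1-q$ of its weight. So all of $S'$ advances.

This proves the claim. At most $d$ advances close a coordinate, and every other advance lowers $\Phi$ by at least $q$. The number of failed rounds is therefore at most
$$\frac4r\Big(d+\frac{d\ln(n+1)}q\Big)=\frac{4d}r+32\Big(\frac dr\Big)^2\ln(n+1).$$
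Adding the guesses of Lemma 3 completes the proof. ∎

Algorithm 1 always has $n\ge d\ge r$. Lemmas 1 and 4 therefore give the upper bound in Theorem 1.

### 2.3 A Matching Lower Bound

We may assume that $n$ exceeds any chosen absolute constant. Otherwise $n\ge d^4$ makes all parameters bounded, and the trivial lower bound of 1 suffices.

**Definition 1.** Let $Q\ge1$ be an integer. A down-closed set $D\subseteq\mathbb N^d$ that does not contain $(n,\dots,n)$ is *$Q$-hard* if there is a joint random choice of

- a target in $D\cap G_n$,
- a set of *winning* guesses in $D$, and
- for every other guess in $D$, a report of exactly $r$ violated coordinates,

such that every deterministic algorithm making at most $Q$ guesses, all in $D$, makes a winning guess with probability at most $1/2$.

A successful guess in $D$ is necessarily winning. Reports not specified by the definition can be fixed in any legal way.

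For $r\le d/2$, put $b=\lfloor d/(2r)\rfloor$ and $m=\lfloor\sqrt n\rfloor\ge d^2$. Form $2b$ disjoint *groups* of $r$ coordinates, and pair the groups into $b$ *blocks*. Our targets will be constant on each group and zero on the leftover coordinates.

**Lemma 5.** *If $r\le d/2$ and $n\ge d^4$ is sufficiently large, there is a $Q$-hard set with $Q=\Omega((d/r)^2\log n)$.*

*Proof.* We place the blocks on $b$ levels in a hidden order. On each level, the algorithm will have to finish a binary search before it can reject a wrong block.

*The set.* A *layout* $(\pi,\mathbf s)$ consists of a permutation $\pi$ of $\{1,\dots,b\}$ and a vector $\mathbf s\in\{0,\dots,m-1\}^b$. It gives the two groups of block $\pi(j)$ the values
$$(j-1)m+s_j\qquad\text{and}\qquad jm-1-s_j.$$
Both values lie in *level* $j$, the interval $[(j-1)m,jm-1]$. All values are less than $bm\le n$. Let $D$ contain the states that some layout dominates on all grouped coordinates.

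*The target.* Choose $\pi$ uniformly. Independently, fill a $b\times b$ table with independent uniform entries $\sigma(j,c)\in\{0,\dots,m-1\}$. The target is the layout $(\pi,\mathbf s)$ with $s_j=\sigma(j,\pi(j))$. The other entries of the table are decoys.

*The reports.* For each $\mathbf v\in D$, fix a dominating layout $(\tilde\pi,\tilde{\mathbf s})$ that depends only on $\mathbf v$. The guess wins if this layout is the target. Otherwise let $j$ be the first index with $(\tilde\pi(j),\tilde s_j)\ne(\pi(j),s_j)$, and let $c=\tilde\pi(j)$. Report the first group of block $c$ if $\tilde s_j<\sigma(j,c)$, and its second group otherwise.

These reports are legal. If $c=\pi(j)$, then $\tilde s_j\ne s_j=\sigma(j,c)$, and the chosen group lies below its target value. If $c\ne\pi(j)$, then the target places $c$ on a level above $j$, because the two permutations agree before $j$. In that case both groups of $c$ are entirely violated.

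*Probes.* A *probe* $(j,c,s)$ has one of four answers:

- $s<\sigma(j,c)$;
- $s>\sigma(j,c)$;
- a *false hit*, meaning $s=\sigma(j,c)$ and $c\ne\pi(j)$;
- a *true hit*, meaning $s=\sigma(j,c)$ and $c=\pi(j)$.

To answer a guess, probe $(j,\tilde\pi(j),\tilde s_j)$ for $j=1,2,\dots$ until an answer is not a true hit. Reuse earlier answers instead of repeating a probe. Distinct hits then concern distinct table entries. There are at most $b$ true hits in total, and a win requires all of them. Hence $Q$ guesses use at most $Q+b$ probes.

Fix a deterministic algorithm. Its runs give at most $4^{Q+b}$ answer sequences. A sequence with at least $H$ hits prescribes at least $H$ entries of the table. Therefore
$$\Pr[\text{at least }H\text{ hits}]\le4^{Q+b}m^{-H}.\tag{1}$$

Next fix the table. A run is now determined by which of its hits are true, and a winning run determines $\pi$. A winning run ends at its $b$-th true hit, so at most $\binom{\lfloor H\rfloor}b$ permutations lead to a win with at most $H$ hits. Since $\pi$ is independent of the table,
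$$\Pr[\text{a win with at most }H\text{ hits}]\le\frac{H^b}{(b!)^2}\le\Big(\frac{e^2H}{b^2}\Big)^b.\tag{2}$$

Take $H=b^2/30$ and $Q=\lfloor(b^2/60)\log m\rfloor-b-1$. Both (1) and (2) are then at most $1/4$. For large $n$ we have $Q=\Omega(b^2\log m)$, as required. ∎

Given a $Q$-hard set $D$ and $M\ge1$, let $f_M$ be 1 on $D$ and $M$ elsewhere. This cost is monotone, and the random target has $\mathrm{OPT}=1$. Follow any randomized algorithm until the first of three events:

- (a) it guesses outside $D$;
- (b) it makes a winning guess;
- (c) it makes its $Q$-th non-winning guess in $D$.

Averaging Definition 1 over the algorithm's random bits gives
$$\Pr[\text{(a)}]+\Pr[\text{(c)}]\ge1/2.\tag{3}$$
With $M=Q$, the expected cost is at least $Q/2$. This proves the lower bound of Theorem 1 for $r\le d/2$.

For $r>d/2$ we need only $\Omega(\log n)$. Keep $m=\lfloor\sqrt n\rfloor$, choose $s\in\{0,\dots,m-1\}$ uniformly, and take
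$$\mathbf t=(ms,\;m(m-1-s),\;0,\dots,0),\qquad D=\{\mathbf v:v_1+v_2<m^2\}.\tag{4}$$
A failed guess has at most three possible reports, and a state of $D$ dominates at most one of the $m$ targets. So $Q$ guesses in $D$ succeed with probability at most $3^Q/m$. Taking $Q=\lfloor\log_3(m/2)\rfloor$ and the cost $f_Q$ completes the proof of Theorem 1. ∎

### 2.4 Algorithms Leveraging Predictions

The algorithm now receives a predicted target $\mathbf p\in\mathbb N^d$. Write $P=f(\mathbf p)$.

**Theorem 2.** *Let $n\ge d^4$, $0<\epsilon\le1/4$ and $\rho=(d/r)^2\log n$. Over monotone costs and targets in $G_n$, the best robustness of a $(1+\epsilon)$-consistent algorithm, deterministic or randomized, is $\Theta(\rho/\epsilon)$ if $r\le d/2$, and $\Theta(\rho+1/\epsilon)$ if $r=d$.*

*Proof.* **Lower bounds.** Robustness $\Omega(\rho)$ is necessary by Theorem 1.

Robustness $\Omega(1/\epsilon)$ is necessary for every $r$. Take $M=1/(2\epsilon)$, $f(\mathbf v)=1+(M-1)v_1$ and $\mathbf p=(1,0,\dots,0)$. Suppose the first guess has $v_1=0$ with probability $\theta$. The expected cost on target $\mathbf p$ is at least $M+\theta$, so consistency forces $\theta\le1/2$. The ratio on target $\mathbf 0$ is then at least $M/2$. This settles the case $r=d$ and the case of bounded $n$.

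For $r\le d/2$, take the $Q$-hard set of Lemma 5, the cost $f_M$ with $M=Q/(4\epsilon)$, and $\mathbf p=(n,\dots,n)$. Every report in Definition 1 has exactly $r$ coordinates, so it is also legal for the target $\mathbf p$. Use these reports when the target is $\mathbf p$. The runs for the two targets then coincide until (a), (b) or (c) occurs.

The expected cost on $\mathbf p$ is at least $M+Q\Pr[\text{(c)}]$. Consistency gives $\Pr[\text{(c)}]\le\epsilon M/Q=1/4$, so (3) gives $\Pr[\text{(a)}]\ge1/4$. The expected cost on the random target in $D$ is thus at least $M/4=\Omega(\rho/\epsilon)$.

**Upper bound for every $r$.** We use the standard switching rule. Run the algorithm of Theorem 1. Just before its total cost would first exceed $\epsilon P$, guess $\mathbf p$, and resume if this fails. The result is $(1+\epsilon)$-consistent. If $\mathbf p$ is guessed, then $\epsilon P=O(\rho)\cdot\mathrm{OPT}$. Hence the robustness is $O(\rho/\epsilon)$.

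**Upper bound for $r=d$.** For a budget $B$ with $f(\mathbf 0)\le B<P$, define a *test* as follows. Choose a minimal state $\mathbf z\preceq\mathbf p$ with $f(\mathbf z)>B$, and guess $v_i=\max\{z_i-1,0\}$. Since $\mathbf z\ne\mathbf 0$, minimality gives $f(\mathbf v)\le B$. The test *passes* if every $i$ with $z_i>0$ is reported. As $r=d$, this happens exactly when $\mathbf t\succeq\mathbf z$. So every test passes if $\mathbf t=\mathbf p$, and a passed test proves that $\mathrm{OPT}>B$.

Test the budgets $\epsilon P/2^j$ with $j\ge1$ that are at least $f(\mathbf 0)$, in increasing order, and stop at the first test that does not pass. If all pass, guess $\mathbf p$. If no guess has succeeded, run the algorithm of Theorem 1.

The tests cost at most $\epsilon P$, which gives consistency. The first budget is less than $2f(\mathbf 0)$, and each later one is twice a budget that passed. Every tested budget is therefore less than $2\,\mathrm{OPT}$, and the tests cost at most $4\,\mathrm{OPT}$. The state $\mathbf p$ is guessed after the tests only if $\mathrm{OPT}>\epsilon P/2$. This also holds when there are no tests. The total cost is at most $(4+2/\epsilon+O(\rho))\cdot\mathrm{OPT}$. ∎

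## 3 Applications: Problem-Specific Analyses and Better Results

### 3.1 Polynomial Running Times

Call $f$ *quasiconvex* if it extends to a monotone function on $\mathbb R^d_{\ge0}$ with convex sublevel sets. This includes every polynomial in $2^{v_1},\dots,2^{v_d}$ with nonnegative coefficients.

**Theorem 3.** *For every quasiconvex $f$, there is a deterministic algorithm that pays $O((d/r)\log(d+\|\mathbf t\|_\infty))\cdot\mathrm{OPT}$. Conversely, for every $n\ge d^4$ there is a polynomial cost of the above form, depending on $n$, $d$ and $r$, for which every randomized algorithm has ratio $\Omega((d/r)\log n)$ on targets in $G_n$.*

The algorithm maximizes a sum of logarithms, as in analytic-center methods [8] and proportional fairness [10].

*Proof.* **Upper bound.** By Lemma 1, it suffices to give a solver with bound $O((d/r)\log n)$ for $D=\{\mathbf v\in G_n:f(\mathbf v)\le B\}$, where $n\ge d$. Assume $\mathbf t\in D$. While $|A|>r$, let $\mathbf y$ attain
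$$\Psi=\max\Big\{\sum_i\ln(y_i-\ell_i+1):\ \mathbf y\in\operatorname{conv}(D),\ \boldsymbol\ell\preceq\mathbf y\preceq\mathbf u\Big\}.$$
The target is feasible, so $0\le\Psi\le d\ln(n+1)$. Put $a_i=y_i-\ell_i+1$ and $k_i=\lfloor(y_i-\ell_i)/2\rfloor$, and guess $v_i=\ell_i+k_i$. Since $\mathbf v\preceq\mathbf y$, quasiconvexity gives $\mathbf v\in D$.

Suppose the guess fails with report $R$. Let $\boldsymbol\ell'$, $\mathbf y'$ and $\Psi'$ be the next values, and put $z_i=(y'_i-\ell'_i+1)/a_i>0$. The point $\mathbf y'$ was feasible before the update, so optimality of $\mathbf y$ gives $\sum_i(y'_i-y_i)/a_i\le0$. For $i\in R$ we have $\ell_i'-\ell_i=k_i+1\ge a_i/3$. Hence $\sum_i(z_i-1)\le-|R|/3$. Writing $\psi(z)=z-1-\ln z\ge0$, we obtain
$$\Psi'-\Psi=\sum_i\ln z_i\le-\frac{|R|}3-\sum_i\psi(z_i).$$

If $|R|<r$, the report is complete. Then each $i\in A\setminus R$ with $k_i=0$ closes. Each $i\in A\setminus R$ with $k_i\ge1$ has
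$$z_i\le\frac{k_i+1}{2k_i+1}\le\frac23,\qquad\text{and so}\qquad\psi(z_i)\ge\frac1{14}.$$
Thus, whether or not $|R|=r$, the quantity $14\Psi+|A|$ falls by at least $r$. After $O((d/r)\log n)$ guesses we have $|A|\le r$, and Lemma 3 finishes the search.

**Lower bound.** Again assume that $n$ is large. Let $r\le d/2$, and use $b$, $m$ and the blocks of Sect. 2.3. Choose $s_1,\dots,s_b\in\{0,\dots,m-1\}$ independently and uniformly. The target gives the groups of block $j$ the values $ms_j$ and $m(m-1-s_j)$.

For a state $\mathbf v$, let $x_j$ and $y_j$ be its maxima on the two groups of block $j$. Put
$$N=bm(m-1),\qquad D=\Big\{\mathbf v:\sum_j(x_j+y_j)<N+m\Big\}.$$
This set contains every target and excludes $(n,\dots,n)$. For $\mathbf v\in D$, the integers $X_j=\lfloor x_j/m\rfloor$ and $Y_j=\lfloor y_j/m\rfloor$ satisfy $\sum_j(X_j+Y_j)\le b(m-1)$.

If some block has $X_j+Y_j<m-1$, select the first such block. Otherwise all these sums equal $m-1$, and we select the first block with $X_j\ne s_j$. The guess wins if there is none. Report the first group of the selected block if $X_j<s_j$. Otherwise $Y_j<m-1-s_j$, and we report its second group. In both cases the reported group is entirely violated.

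Let a probe compare a number with some $s_j$, with equality counting as a hit. As before, $Q$ guesses use at most $Q+b$ distinct probes, and a win requires $b$ hits. The argument for (1) bounds the winning probability by $4^{Q+b}m^{-b}$. So $D$ is $Q$-hard for
$$Q=\lfloor(b/2)\log m\rfloor-b-1=\Omega((d/r)\log n).$$

Now take the polynomial cost
$$f(\mathbf v)=2^{N+d}+\prod_{\text{groups }g}\ \sum_{i\in g}2^{v_i}.$$
At the target, the product is $r^{2b}2^N\le2^{N+d}$. Hence every guess costs at least $\mathrm{OPT}/2$. A guess outside $D$ costs at least $2^{N+m}\ge2^{m-d-1}\,\mathrm{OPT}$, which is $\Omega(d\log n)\cdot\mathrm{OPT}$ because $m\ge d^2$. By (3), the ratio is $\Omega((d/r)\log n)$.

For $r>d/2$, use instance (4) with $N=m(m-1)$ and $f(\mathbf v)=2^{N+d}+2^{v_1+v_2}$. The same cost estimates give $\Omega(\log n)$. ∎

**Corollary 1.** *Theorem 2 holds for quasiconvex costs with $\rho=(d/r)\log n$.*

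*Proof.* The hard set just constructed is a sublevel set of a monotone convex function, so its costs $f_M$ are quasiconvex. So is the linear cost used for the bound $\Omega(1/\epsilon)$. The proof of Theorem 2 now applies with Theorem 3 in place of Theorem 1. ∎

### 3.2 Multi-dimensional Knapsack Cover

There are finitely many item types, each with a positive cost and a coverage vector in $\mathbb R^d_{\ge0}$. The algorithm buys bundles of items, with repetition allowed, until their total coverage dominates a hidden demand in $\mathbb R_{\ge0}^d$. After each purchase it is told $r$ uncovered dimensions, or all of them if there are fewer. OPT is the cost of a cheapest feasible bundle. As in [11], we assume $1\le\mathrm{OPT}<\infty$.

**Theorem 4.** *For this problem there is a deterministic algorithm with ratio $O(\sqrt{d/r}+\log r)$. Every randomized algorithm has worst-case ratio $\Omega(\sqrt{d/r})$.*

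*Proof.* **Upper bound.** Let $k=\lceil\sqrt{d/r}\,\rceil$. For $B=1,2,4,\dots$, let $C_B$ be the finite set of coverage vectors of bundles that cost at most $B$, and do the following.

1. Buy the at most $k$ bundles that Lemma 2 gives for $C_B$ with all weights equal to 1.
2. Repeat $64k+\lceil\log r\rceil$ times: buy the at most 64 bundles that Lemma 2 gives for $C_B$ with weight 1 on the latest report and weight 0 elsewhere.

Suppose $B\ge\mathrm{OPT}$, and compare with the optimal coverage vector, which lies in $C_B$. Step 1 leaves at most $32d/k$ dimensions uncovered. Each repetition in Step 2 covers at least half of the latest report. So at most $64d/(kr)\le64k$ repetitions start from a report of size $r$. Any other repetition starts with fewer than $r$ uncovered dimensions and at least halves their number. Hence the stage succeeds. Each stage costs $O(B(k+\log r))$, and the bound follows.

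**Lower bound.** We adapt a standard example for online set cover; see [1] for that problem. Form $g=\lfloor d/r\rfloor$ groups of $r$ dimensions, and let $s=\lfloor\sqrt g\rfloor$. For each set of $s$ groups, there is an item of cost 1 that covers all their dimensions by one unit. Choose groups $e_1,\dots,e_s$ independently and uniformly, and place demand 1 on them. Then $\mathrm{OPT}=1$. Each report is the first uncovered group in this list.

Let $X$ be the algorithm's cost and $\theta=\Pr[X\le s/2]$. Sample $e_j$ only when $e_1,\dots,e_{j-1}$ have all been covered. With probability at least $\theta$, the cost at that moment is at most $s/2$, so at most $s^2/2\le g/2$ groups are covered. Thus $e_j$ is uncovered when sampled with probability at least $\theta/2$. Each such index $j$ forces a separate purchase. Therefore
$$\mathbb E[X]\ge\max\{\theta s/2,\ (1-\theta)s/2\}\ge s/4.\qquad∎$$

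## 4 Conclusion

Once failures name violated coordinates, guess-and-double needs no assumption on the cost beyond monotonicity. For $n\ge d^4$ its optimal loss is $\Theta((d/r)^2\log n)$, and randomization improves this by at most a constant factor.

Several questions remain. Our solvers may search over exponentially many states, and we do not know what polynomially many evaluations of $f$ can achieve when $r$ is large. We have not determined the ratio for $n<d^4$. Nor have we determined how the trade-off in Theorem 2 passes from multiplicative to additive when $d/2<r<d$.
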